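# Reduced-Entropy Sampling Amplifies Confounding: Sharp Limits for Doubly Robust Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust training leaves a counterfactual language model with a bias of order $\epsilon\eta$, the product of the errors of a propensity and an outcome model, whatever the length $d$ of the text. Language models, however, are usually sampled at low temperature or with truncation. We show that the guarantee does not extend to such samplers, for any learning method and any sample size. For temperature sampling, we determine the minimax total variation risk up to constants, language by language. For a nondegenerate language and a fixed temperature below one, the risk is $\epsilon\eta\,e^{\Theta(d)}$, capped at one, in the norms used to analyze DoubleGen. If both auxiliary models are uniformly accurate, it is $\epsilon\eta\sqrt d$. If only the propensity is, it is $\epsilon\sqrt d$ even for exponentially small $\eta$, so the product form is lost. Redesigning the sampler does not remove the factor $\sqrt d$: it is incurred by every decoder that oversamples some token and never favors the less likely of two tokens, even with unlimited lookahead.

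## 1 Introduction

Counterfactual generative models imitate the data that would arise if everyone received an intervention. DoubleGen (Luedtke & Fukumizu, 2025) trains such models on confounded data using two nuisance estimates, a propensity and an outcome model. If these have errors $\epsilon$ and $\eta$, the remaining bias is of order $\epsilon\eta$. For language models, this guarantee concerns ancestral sampling. In their closing discussion, Luedtke and Fukumizu note that temperature, top-$k$ and nucleus sampling can be accommodated by keeping the training objective and changing the sampling map. They give no error bound for this extension. We ask what bound is possible.

For example, consider texts of at most $d$ words, each word being a fair sign $\pm1$. After each word, the text ends with probability $1/10$. Suppose that residual confounding tilts only the last word, multiplying the probability of a text by $1+\rho\times(\text{last word})$, with $\rho\le1/2$. The bias is $\rho/2$ in total variation. Now sample both languages keeping only the two most likely tokens at each step. The end token is never emitted. But every word might have been the last, so under the tilted language the sampled words are independent signs with mean at least $\rho/10$. The bias becomes $\min\{1,\rho\sqrt d\}$, up to constants.

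This example relies on a special language and a special sampler. We show that the phenomenon does not.

**Table 1.** Order of the minimax total variation risk, capped at one, for a nondegenerate language and a fixed temperature below one (Cor. 1). The first row uses the norms of Luedtke & Fukumizu (2025).

| Propensity error $\epsilon$ | Outcome error $\eta$ | Ancestral sampling | Temperature sampling |
|---|---|---|---|
| $L^2$ | $\chi^2$ | $\epsilon\eta$ | $\epsilon\eta\,e^{\Theta(d)}$ |
| uniform | $\chi^2$ | $\epsilon\eta$ | $\epsilon\sqrt d$, once $d\ge C\log(1/\eta)$ |
| uniform | uniform | $\epsilon\eta$ | $\epsilon\eta\sqrt d$ |

**Contributions.** We reduce the minimax risk of any decoder to a modulus of continuity (Sec. 5.1). For temperature sampling with uniformly accurate nuisances, we evaluate this risk for every language, up to universal constants (Sec. 5.2). We also evaluate it in DoubleGen's norms, and obtain Table 1 (Sec. 5.3). Finally, we prove a $\sqrt d$ lower bound for a broad class of decoders, within which temperature sampling is rate optimal (Sec. 5.4).

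## 2 Related work and motivation

Lower bounds with black-box nuisance estimates were introduced by Balakrishnan et al. (2023). Jin & Syrgkanis (2025) showed that the product of the nuisance errors is unimprovable for average treatment effects. Both works build on the mixture constructions of Robins et al. (2009), as does our Prop. 1. Our target is a nonlinear transformation of a distribution, and for it the product rate is not attainable.

Counterfactual generation has recently been studied for flow matching (Dance et al., 2026; Guan et al., 2026) and adversarial training (Tamano & Imaizumi, 2026). These works target the counterfactual distribution itself.

Much of the theory of decoding compares different decoders on one model. Gareev et al. (2024) show that local and global normalization can differ by $\Omega(d)$ in Kullback–Leibler (KL) divergence. Shih et al. (2023) and Papagiannis et al. (2026) study sequence-level alternatives to token-level temperature. We instead compare one decoder on two nearby models. Hewitt et al. (2022) explain why truncation helps when the model error is a smoothing of the truth. Confounding bias need not have that form.

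It is known that small *per-token* errors can compound during generation (Braverman et al., 2020), and that sequence-level control of the log loss avoids this when the fitted model is sampled unchanged (Foster et al., 2024). Exponential costs under a change of measure are also familiar, from importance sampling (Chatterjee & Diaconis, 2018) and from coverage conditions for sharpening language models (Huang et al., 2025). The first row of Table 1 is a sharp result of that kind. The last row is not a failure of coverage, because there the probability of *every* text is known up to a factor $1\pm O(\epsilon\eta)$. We know of no earlier characterization or lower bound in this setting.

## 3 Problem formulation

A *language* is a distribution on $[k]^d$, with $k\ge2$. Shorter texts are padded. We write $Y_t$ for the $t$th token and $p_t$ for its conditional distribution given $Y_{1:t-1}$. A *decoder* is a measurable map $\mathsf S$ that sends each language $\mathbb P$ to a language $\mathsf S\mathbb P\ll\mathbb P$.

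We observe $n$ independent copies of $(X,A,Y)\sim P$, with $X\in[0,1]$. Let $P_x$ be the law of $Y$ given $A=a^\star$ and $X=x$, and let $\alpha_P(x)=1/P(A=a^\star\mid X=x)$. Without unmeasured confounding, the counterfactual language is $\mathbb P=\int P_x\,P_X(dx)$. The goal is to generate from $\mathsf S\mathbb P$.

We are given estimates $\hat\alpha$ and $\hat P_x$, which we treat as fixed. The DoubleGen risk is the integral of the loss against the signed measure
$$\mathbb Q_n=\frac1n\sum_{(x,a,y)}\Big[1(a=a^\star)\,\hat\alpha(x)\,(1_y-\hat P_x)+\hat P_x\Big],$$
where the sum runs over the sample and $1_y$ is a point mass. Its mean is
$$\mathbb Q=\mathbb P+\int\Big(\frac{\hat\alpha(x)}{\alpha_P(x)}-1\Big)(P_x-\hat P_x)\,P_X(dx).\tag{1}$$
Fix $0<\epsilon\le\bar\epsilon\le1/2$ and $0<\eta\le\bar\eta\le1/2$. We impose three conditions.

**C1)** *Propensity error:* $\|\hat\alpha-\alpha_P\|_{L^2(P_X)}\le\epsilon$ and $\|\hat\alpha-\alpha_P\|_\infty\le\bar\epsilon$.

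**C2)** *Outcome model error:* for all $x$, $\chi^2(\hat P_x\|P_x)\le\eta^2$ and $|\hat P_x-P_x|\le\bar\eta P_x$ pointwise.

**C3)** *Strong positivity:* $\alpha_P$ and $\hat\alpha$ take values in $[1,3]$.

We study three regimes.

- *Average errors:* $\bar\epsilon=\bar\eta=1/2$. These are the norms of Luedtke & Fukumizu (2025). The added pointwise bounds only strengthen our lower bounds.
- *Mixed errors:* $\bar\epsilon=\epsilon$ and $\bar\eta=1/2$.
- *Uniform errors:* $\bar\epsilon=\epsilon$ and $\bar\eta=\eta$.

For a language $\mathbb Q$, let $\mathcal M(\mathbb Q)$ contain the triples $(P,\hat\alpha,\hat P)$ that satisfy C1–C3 and (1). Define
$$\mathfrak R_n(\mathsf S,\mathbb Q)=\inf_{\hat\mu}\ \sup_{\mathcal M(\mathbb Q)}\ E\big[\mathrm{TV}(\hat\mu,\mathsf S\mathbb P)\big].$$
The infimum is over all randomized procedures that map the data and the nuisance estimates to a language. Fixing $\mathbb Q$ makes the risk specific to one language. It also means that our lower bounds apply to procedures that are told $\mathbb Q$.

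## 4 Examples of decoders

**Example 1** (Temperature sampling). For an inverse temperature $\beta\ge1$, the decoder $\mathsf T_\beta$ draws each token from
$$q_t(v)=p_t(v)^\beta\Big/\sum_{v'}p_t(v')^\beta.$$
Ancestral sampling is the case $\beta=1$.

**Example 2** (Truncation). Top-$k$ sampling (Fan et al., 2018), nucleus sampling (Holtzman et al., 2020) and greedy decoding restrict each $p_t$ to its most likely tokens and renormalize.

**Example 3** (Sequence-level tempering). This decoder samples a whole text with probability proportional to $\mathbb P(y)^\beta$ (Shih et al., 2023). Its next-token probabilities involve sums over all continuations.

## 5 Theoretical results

### 5.1 Overview

We express the risk through a modulus of continuity, in the spirit of Donoho & Liu (1991):
$$\omega(\rho_\infty,\rho_2)=\sup\Big\{\mathrm{TV}\big(\mathsf S\mathbb Q,\mathsf S[(1+h)\mathbb Q]\big):\ E_{\mathbb Q}h=0,\ |h|\le\rho_\infty,\ E_{\mathbb Q}h^2\le\rho_2^2\Big\}.$$

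**Proposition 1** (Reduction to a modulus). *For every decoder $\mathsf S$, language $\mathbb Q$ and sample size $n$,*
$$\frac12\,\omega\Big(\frac{\bar\epsilon\bar\eta}{100},\frac{\epsilon\eta}{100}\Big)\le\mathfrak R_n(\mathsf S,\mathbb Q)\le\sup_{\mathcal M(\mathbb Q)}\mathrm{TV}(\mathsf S\mathbb Q,\mathsf S\mathbb P)\le\omega(2\bar\epsilon\bar\eta,2\epsilon\eta).$$

The proof of the lower bound uses only two counterfactual languages at a time, so the difficulty is not caused by a large hypothesis class.

For $\mathsf S=\mathsf T_\beta$, the third expression is the worst limiting error of DoubleGen. Indeed, $\mathbb Q_n$ has mass one, is supported within the support of $\mathbb Q$, and converges almost surely to $\mathbb Q$. It is therefore eventually a language, and then it minimizes the cross-entropy risk over all languages. Hence DoubleGen attains each risk below as $n\to\infty$, without being told $\mathbb Q$. The losses we find belong to the problem rather than to that method.

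All proofs are in the appendices.

### 5.2 Minimax risk under uniform errors

Fix $\mathbb Q$, with next-token distributions $p_t$. Let $\mu=\mathsf T_\beta\mathbb Q$, with next-token distributions $q_t$. Let $v_t^*$ be the most likely token under $p_t$, with ties broken by a fixed rule, and set
$$L_t=\prod_{i\le t}\frac{q_i(Y_i)}{p_i(Y_i)},\qquad L_0=1.$$
We divide a text into *rounds*. Put $\tau_0=0$ and
$$\sigma_j=\min\{t>\tau_{j-1}:Y_t\ne v_t^*\},\qquad\tau_j=\min\{t>\sigma_j:L_t\ge2L_{\sigma_j}\},$$
where $t\le d$ and $\min\emptyset=\infty$. Round $j$ has a *waiting phase* $(\tau_{j-1},\sigma_j]$, which ends at a non-greedy token. It then has a *doubling phase* $(\sigma_j,\tau_j]$, which ends when the likelihood ratio has doubled. Let
$$N=\#\{j:\sigma_j<\infty\}.$$

**Theorem 1** (Risk for every language). *Under uniform errors with $\beta\epsilon\eta\le1/4$, for all $k$, $d$, $n$ and $\mathbb Q$,*
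$$\mathfrak R_n(\mathsf T_\beta,\mathbb Q)\asymp E_\mu\min\big\{1,\ \beta\epsilon\eta\sqrt N\big\}.$$
*The implied constants are universal.*

When $\beta=1$, the likelihood ratio never doubles, so $N\le1$. When $\beta>1$, the decoder can complete many rounds, although $\mathbb Q$ itself completes each with probability at most $1/2$. An unfinished round therefore plays the role of the end token in Sec. 1. A bias placed only in the last round of a text affects every round that the decoder enters.

### 5.3 Minimax risk in DoubleGen's norms

The next condition is a full-support version of the one that Luedtke & Fukumizu (2025) use for language models. Constants in this subsection depend only on $\delta$.

**C4)** *No negligible tokens:* all next-token probabilities are at least $\delta>0$, and $1\le\beta\le1/\delta$.

Let $L^*=\max_{0\le t<d}L_t$ and
$$\Gamma_{\mathbb Q}(r)=\inf_{\lambda>0}\Big\{E_\mu\min(1,L^*/\lambda)+\lambda r\Big\}.$$

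**Theorem 2** (Risk under average errors). *Suppose $\mathbb Q$ satisfies C4.*

*(a) If $\mathbb Q'$ also satisfies C4, then $\mathrm{TV}(\mathsf T_\beta\mathbb Q,\mathsf T_\beta\mathbb Q')\lesssim\Gamma_{\mathbb Q}\big(\mathrm{KL}(\mathbb Q\|\mathbb Q')\big)$.*

*(b) Under average errors, $\mathfrak R_n(\mathsf T_\beta,\mathbb Q)\asymp\Gamma_{\mathbb Q}(\epsilon^2\eta^2)$ for every $n$.*

Part (a), applied to the counterfactual and fitted languages, converts DoubleGen's finite-sample KL bound into a bound for temperature sampling. For $\beta=1$, part (b) gives $\epsilon\eta$, so the product term in that bound cannot be improved.

One more condition makes the dependence on length explicit.

**C5)** *No nearly uniform steps:* $\max_vp_t(v)\ge(1+\delta)\min_vp_t(v)$ after every prefix.

**Corollary 1** (Dependence on length). *Let $\mathbb Q$ be any language satisfying C4 and C5, and put $D=(\beta-1)^2d$. There are $c,C>0$ such that the following hold for all $n$.*

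*(i) Under uniform errors, $\mathfrak R_n(\mathsf T_\beta,\mathbb Q)\asymp\min\{1,\epsilon\eta\sqrt{1+D}\}$.*

*(ii) Under mixed errors, $\mathfrak R_n(\mathsf T_\beta,\mathbb Q)\asymp\min\{1,\epsilon\sqrt D\}$ whenever $D\ge C\log(1/\eta)$.*

*(iii) Under average errors, $\min\{1,\epsilon\eta e^{cD}\}\lesssim\mathfrak R_n(\mathsf T_\beta,\mathbb Q)\lesssim\epsilon\eta e^{CD}$.*

By (iii), nuisance errors that are polynomially small in $n$ support only $O(\log n)$ tokens at a fixed temperature below one. By (ii), an outcome model with $\chi^2$ error as small as $e^{-2D/C}$ gives the same order of risk as one with constant error.

### 5.4 A lower bound for general decoders

We next allow decoders that look ahead, backtrack or use unlimited computation. We only constrain their average behavior at each position. Both conditions are required for every language $\mathbb P$.

**C6)** *Never favors the less likely of two tokens:* if only two tokens can occur at position $t$, then
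$$\mathsf S\mathbb P\{p_t(Y_t)<1/2\}\le E_{\mathsf S\mathbb P}\sum_vp_t(v)\,1\{p_t(v)<1/2\}.$$

**C7)** *Oversamples some token:* there are a probability vector $p^\circ$, a token $v^\circ$ and $\gamma>0$, not depending on $\mathbb P$ or $t$, with the following property. If $\|p_t-p^\circ\|_\infty\le\gamma$ after every possible prefix of length $t-1$, then $\mathsf S\mathbb P\{Y_t=v^\circ\}\ge p^\circ(v^\circ)+\gamma$.

Ancestral sampling satisfies C6 with equality and fails C7. Every other rule in Examples 1 and 2 satisfies both, with $\gamma$ free of $d$. For C7, take a $p^\circ$ at which the rule is continuous and raises the largest probability.

**Theorem 3** (Amplification is unavoidable). *Suppose $d\ge2$ and $\mathsf S$ satisfies C6 and C7. Under uniform errors, there is a language $\mathbb Q$ such that, for all $n$,*
$$\mathfrak R_n(\mathsf S,\mathbb Q)\ge c\,\gamma^7\min\{1,\epsilon\eta\sqrt d\},$$
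*where $c>0$ is universal.*

Since $N\le d$, Thm. 1 shows that temperature sampling with a fixed $\beta>1$ attains this order for all languages. Thus $\min\{1,\epsilon\eta\sqrt d\}$ is the best worst-case order available under C6 and C7.

## 6 Discussion of implications and extensions

**A diagnostic.** The count $N$ is computed from the next-token probabilities along one generated text. Averaging $\min\{1,\beta\epsilon\eta\sqrt N\}$ over generations therefore measures a fitted model's sensitivity to residual confounding, up to universal constants. We have not optimized these constants.

**Beyond measured confounding.** Lem. S2 concerns any two languages whose probabilities agree within a factor $1\pm\rho$. It therefore also applies when such a bound comes from a sensitivity model for selection bias or unmeasured confounding.

**A stable alternative.** Under uniform errors, sequence-level tempering has risk $O(\beta\epsilon\eta)$ at every length. This follows from the likelihood ratio calculation for the exponential mechanism (McSherry & Talwar, 2007). By Thm. 3, it cannot satisfy both C6 and C7 with $\gamma$ free of $d$. We do not know whether a computationally efficient decoder can match both its stability and its gain in likelihood.

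**Limitations.** Our lower bounds hold at every sample size, but DoubleGen is shown to match them only in the large-sample limit. We do not determine the additional estimation error for a given hypothesis class. The nuisance errors are also worst case, and particular errors may be amplified less.

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

Braverman, M., Chen, X., Kakade, S. M., Narasimhan, K., Zhang, C., and Zhang, Y. Calibration, entropy rates, and memory in language models. *ICML*, 2020.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Burkholder, D. L. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

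Dance, H., Xi, J., Orbanz, P., and Bloem-Reddy, B. Debiased counterfactual generation via flow matching from observations. arXiv:2605.07665, 2026.

Davis, B. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8:187–190, 1970.

Donoho, D. L. and Liu, R. C. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

Fan, A., Lewis, M., and Dauphin, Y. Hierarchical neural story generation. *ACL*, 2018.

Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

Gareev, D., Hofmann, T., Krishnasamy, E., and Pimentel, T. Local and global decoding in text generation. arXiv:2410.10810, 2024.

Guan, Y., Balasubramanian, K., and Kasiviswanathan, S. P. Counterfactual generation via flow matching: Coupling-sensitive end-to-end rates. arXiv:2610.01193, 2026.

Hewitt, J., Manning, C. D., and Liang, P. Truncation sampling as language model desmoothing. arXiv:2210.15191, 2022.

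Holtzman, A., Buys, J., Du, L., Forbes, M., and Choi, Y. The curious case of neural text degeneration. *ICLR*, 2020.

Huang, A., Block, A., Foster, D. J., et al. Self-improvement in language models: The sharpening mechanism. *ICLR*, 2025.

Jin, J. and Syrgkanis, V. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*, 2025.

Lépingle, D. Une inégalité de martingales. *Séminaire de Probabilités XII*, 1978.

Luedtke, A. and Fukumizu, K. DoubleGen: Debiased generative modeling of counterfactuals. arXiv:2509.16842, 2025.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Mendel, M. and Naor, A. Metric cotype. *Annals of Mathematics*, 168, 2008.

Nikeghbali, A. and Yor, M. Doob's maximal identity, multiplicative decompositions and enlargements of filtrations. *Illinois Journal of Mathematics*, 50, 2006.

Papagiannis, N., Grama, A., and Szpankowski, W. The optimal decoder is tilted temperature. arXiv:2610.15058, 2026.

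Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

Shih, A., Sadigh, D., and Ermon, S. Long horizon temperature scaling. *ICML*, 2023.

Tamano, S. and Imaizumi, M. Extended Wasserstein-GAN approach to causal distribution learning: Density-free estimation and minimax optimality. arXiv:2605.10206, 2026.

# Appendices

## A Review: martingale inequalities and a total variation bound

Let $\mathcal F_t$ be generated by $Y_{1:t}$, with $\mathcal F_\infty=\mathcal F_d$. Sums over $t$ are restricted to $t\le d$, and prefixes of probability zero are ignored. We write $H^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$. We use the standard bounds $H^2\le\mathrm{KL}$, $H^2\le2\,\mathrm{TV}$ and $|\sqrt{\mu(B)}-\sqrt{\nu(B)}|\le H$.

The following hold for any filtration $(\mathcal G_t)$, with $C$ universal.

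- **(F1)** (Davis, 1970.) Martingale differences satisfy $E|\sum_t\Delta_t|\le CE(\sum_t\Delta_t^2)^{1/2}$.
- **(F2)** (Lépingle, 1978.) Adapted sequences satisfy $E(\sum_tE[w_t\mid\mathcal G_{t-1}]^2)^{1/2}\le CE(\sum_tw_t^2)^{1/2}$.
- **(F3)** (Burkholder, 1973, Thm. 20.1.) If $V_t\ge0$ and $\phi$ is concave and nondecreasing with $\phi(0)=0$, then $E\phi(\sum_tV_t)\le2E\phi(\sum_tE[V_t\mid\mathcal G_{t-1}])$.

For independent fair signs $\xi_j$ and any real $b$, symmetry and the Paley–Zygmund inequality give $\Pr\{|b+\sum_ja_j\xi_j|\ge\|a\|_2/2\}\ge3/32$. Since $|e^x-1|\ge\min(1,|x|)/2$, it follows that
$$E\big|e^{b+\sum_ja_j\xi_j}-1\big|\gtrsim\min\{1,\|a\|_2\}.\tag{S1}$$

**Lemma S1** (Tilting next-token distributions). *Let $\mu$ and $\nu$ have next-token distributions $q_t$ and $q_t'\propto q_te^{w_t}$. Here $w_t(\cdot)$ may depend on the prefix, and $|w_t|\le\bar w$. Abbreviate $w_t(Y_t)$ to $w_t$. Then*
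$$\mathrm{KL}(q_t\|q_t')\le e^{\bar w}E_\mu[w_t^2\mid\mathcal F_{t-1}],\qquad\mathrm{TV}(\mu,\nu)\le C(\bar w)\,E_\mu\min\Big\{1,\Big(\sum_tw_t^2\Big)^{1/2}\Big\}.$$

*Proof.* The first bound follows from
$$\mathrm{KL}(q_t\|q_t')=\log E_{q_t}e^{w_t}-E_{q_t}w_t\le E_{q_t}(e^{w_t}-1-w_t).$$
For the second, let $\tau$ be the first time that $\sum_{i\le t}w_i^2>1$, and let $V=(\sum_{t\le\tau}w_t^2)^{1/2}$. Then $V\le(1+\bar w)\min\{1,(\sum_tw_t^2)^{1/2}\}$ and $\mu(\tau<\infty)\le E_\mu V$.

Let $\Lambda$ be the likelihood ratio of $\nu$ to $\mu$ on $\mathcal F_\tau$. Coupling the stopped prefixes gives
$$\mathrm{TV}(\mu,\nu)\le\mu(\tau<\infty)+E_\mu(1-\Lambda)_+\le E_\mu V+E_\mu|\log\Lambda|.$$
Moreover,
$$\log\Lambda=\sum_{t\le\tau}\big(w_t-E_\mu[w_t\mid\mathcal F_{t-1}]\big)-\sum_{t\le\tau}\mathrm{KL}(q_t\|q_t').$$
By F1 and F2, the first sum has mean absolute value $\lesssim E_\mu V$. The second has mean at most $e^{\bar w}E_\mu V^2\le e^{\bar w}(1+\bar w)E_\mu V$. ∎

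## B Proof of the reduction to a modulus (Prop. 1)

**Upper bounds.** The middle inequality follows by taking $\hat\mu=\mathsf S\mathbb Q$. Since $\alpha_P\ge1$, (1) gives $|\mathbb Q-\mathbb P|\le\bar\epsilon\bar\eta\,\mathbb P$, and hence $\mathbb P\le\frac43\mathbb Q$. By Cauchy–Schwarz,
$$\sum_y\frac{(\mathbb Q-\mathbb P)(y)^2}{\mathbb P(y)}\le\int(\hat\alpha-\alpha_P)^2(x)\,\chi^2(\hat P_x\|P_x)\,P_X(dx)\le\epsilon^2\eta^2.$$
So $h=\mathbb P/\mathbb Q-1$ satisfies $|h|\le2\bar\epsilon\bar\eta$ and $E_{\mathbb Q}h^2\le4\epsilon^2\eta^2$.

**Lower bound.** Fix $h$ with $E_{\mathbb Q}h=0$, $|h|\le\bar\epsilon\bar\eta/100$ and $E_{\mathbb Q}h^2\le(\epsilon\eta/100)^2$. For $y$ in the support of $\mathbb Q$, set
$$z_y=\Big(\frac{100\,h(y)}{\bar\epsilon\eta}\Big)^2,\qquad u_y=\frac{1+z_y}4,\qquad\theta_y=\frac{\bar\epsilon}4\sqrt{\frac{z_y}{1+z_y}},$$
$$\hat P^y=\frac{1_y/2+u_y\mathbb Q}{1/2+u_y},\qquad\Delta^y=\frac{h(y)}{\theta_y}\cdot\frac{1_y-\mathbb Q}{1/2+u_y},$$
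with $\Delta^y=0$ if $h(y)=0$. Note that $E_{\mathbb Q}z_Y\le\epsilon^2/\bar\epsilon^2\le1$, so $E_{\mathbb Q}u_Y\le1/2$.

*Step 1: the hypotheses.* Let $X$ be uniform and $\hat\alpha\equiv2$. Let $Y$ be a fixed text when $A\ne a^\star$. Divide $[0,1]$ into strata indexed by $y$, of lengths $\ell_y=\mathbb Q(y)(1/2+u_y)$, and a remainder of length $1/2-E_{\mathbb Q}u_Y$. Put $\hat P_x=\hat P^y$ on stratum $y$ and $\hat P_x=\mathbb Q$ on the remainder. Then $\int\hat P_x\,dx=\mathbb Q$.

Under the null $P^0$, both estimates are correct. This triple lies in $\mathcal M(\mathbb Q)$ and has counterfactual language $\mathbb Q$.

For the alternatives, cut each stratum into $J$ equal cells. Let $\zeta(x)$ equal $+1$ on one half of each cell and $-1$ on the other. On stratum $y$, define $P^\zeta$ by
$$P^\zeta(A=a^\star\mid X=x)=\frac{1-\theta_y\zeta(x)}2,\qquad P_x=\hat P^y+(\zeta(x)+\theta_y)\Delta^y.$$
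On the remainder, $P^\zeta$ agrees with $P^0$.

*Step 2: membership in the model.* When $h(y)\ne0$,
$$\frac{h(y)^2}{\theta_y^2}=\frac{64\eta^2u_y}{10^4}=16\Big(\frac{\eta^2}{10^4}+\frac{h(y)^2}{\bar\epsilon^2}\Big)\le(0.06\,\bar\eta)^2.$$
Also $|1_y-\mathbb Q|\le4(1_y/2+u_y\mathbb Q)$. Hence $|P_x-\hat P^y|\le2|\Delta^y|\le\bar\eta\hat P^y/2$. As $\Delta^y$ has mass zero, $P_x$ is a language. It satisfies $P_x\ge\hat P^y/2$ and $|\hat P^y-P_x|\le\bar\eta P_x$.

For $b,b'\ge0$, Cauchy–Schwarz gives $(b+b')^2\le(b/2+ub')(2b+b'/u)$. Therefore
$$\chi^2(\hat P^y\|P_x)\le8\sum_{y'}\frac{\Delta^y(y')^2}{\hat P^y(y')}\le8\,\frac{h(y)^2}{\theta_y^2}\cdot\frac{2+1/u_y}{1/2+u_y}=\frac{16\,h(y)^2}{\theta_y^2u_y}\le\eta^2.$$
This proves C2.

Since $\theta_y\le\bar\epsilon/4\le1/8$, C3 holds and $|\hat\alpha-\alpha_{P^\zeta}|\le3\theta_y\le\bar\epsilon$. Using $1/2+u_y\le3u_y$,
$$\|\hat\alpha-\alpha_{P^\zeta}\|_{L^2}^2\le27E_{\mathbb Q}[u_Y\theta_Y^2]=\tfrac{27}{64}\,\bar\epsilon^2E_{\mathbb Q}z_Y\le\epsilon^2.$$
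This proves C1.

The identity $(1-\theta_y\zeta)(\zeta+\theta_y)=(1-\theta_y^2)\zeta$ shows that the weighted residual in $\mathbb Q_n$ has mean zero. So $E\mathbb Q_n=\mathbb Q$, and the triple lies in $\mathcal M(\mathbb Q)$. Its counterfactual language is
$$\mathbb Q+\sum_y\ell_y\theta_y\Delta^y=\mathbb Q+\sum_y\mathbb Q(y)h(y)(1_y-\mathbb Q)=(1+h)\mathbb Q.$$

*Step 3: indistinguishability.* Choose the positive half of each cell independently and uniformly. On stratum $y$,
$$P^\zeta(A=a^\star,\,Y\in\cdot\mid X=x)=\tfrac12\hat P^y+\tfrac12\zeta(x)\big\{(1-\theta_y^2)\Delta^y-\theta_y\hat P^y\big\}.$$
Given covariates with no two in one cell, their values of $\zeta$ are independent fair signs. The averaged conditional law of the data is then the same as under $P^0$. Hence the mixture is within $n^2/J$ of $(P^0)^n$ in total variation.

By the triangle inequality, the risk of any procedure under $P^0$ and its average risk under $P^\zeta$ sum to at least
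$$(1-n^2/J)\,\mathrm{TV}\big(\mathsf S\mathbb Q,\mathsf S[(1+h)\mathbb Q]\big).$$
Let $J\to\infty$ and take the supremum over $h$. ∎

## C Proof of the risk formula under uniform errors (Thm. 1)

Thm. 1 follows from Prop. 1 and the next lemma.

**Lemma S2** (Modulus of temperature sampling). *If $\mathsf S=\mathsf T_\beta$ and $\beta\rho\le1/2$, then $\omega(\rho,\rho)\asymp E_\mu\min\{1,\beta\rho\sqrt N\}$, with universal constants.*

Because the likelihood ratio doubles on $\{\tau_j<\infty\}$, a change of measure gives
$$\mathbb Q(\tau_j<\infty\mid\mathcal F_{\sigma_j})\le\tfrac12\,\mu(\tau_j<\infty\mid\mathcal F_{\sigma_j})\le\tfrac12.\tag{S2}$$

### C.1 Upper bound

Let $|h|\le\rho$ and $E_{\mathbb Q}h=0$. Set $M_t=E_{\mathbb Q}[1+h\mid\mathcal F_t]$, and write $M_t(v)$ for its value when $Y_t=v$. The next-token distribution of $\mathsf T_\beta[(1+h)\mathbb Q]$ is proportional to $q_t(v)M_t(v)^\beta$.

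The phase containing $t$ is determined by $\mathcal F_{t-1}$. We may therefore apply Lem. S1 with
$$w_t(v)=\begin{cases}\beta\log\{M_t(v)/M_t(v_t^*)\}&\text{in a waiting phase,}\\ \beta\log\{M_t(v)/M_{t-1}\}&\text{in a doubling phase.}\end{cases}$$
In both cases $|w_t|\le4\beta\rho\le2$. In a waiting phase, the realized $w_t$ is zero unless $t=\sigma_j$.

In a doubling phase, $|w_t|\le2\beta|M_t-M_{t-1}|$. Since $L_t<2L_{\sigma_j}$ for $\sigma_j<t<\tau_j$,
$$E_\mu\Big[\sum_{\sigma_j<t<\tau_j}(M_t-M_{t-1})^2\,\Big|\,\mathcal F_{\sigma_j}\Big]\le2E_{\mathbb Q}\Big[\sum_{t>\sigma_j}(M_t-M_{t-1})^2\,\Big|\,\mathcal F_{\sigma_j}\Big]\le2\rho^2.$$
Adding the terms at $\sigma_j$ and $\tau_j$ gives
$$E_\mu\Big[\sum_{\sigma_j\le t\le\tau_j}w_t^2\,\Big|\,\mathcal F_{\sigma_j}\Big]\le40\beta^2\rho^2\,1\{\sigma_j<\infty\}.\tag{S3}$$
Now use Lem. S1, followed by F3 with $\phi(x)=\min(1,\sqrt x)$ and $\mathcal G_{j-1}=\mathcal F_{\sigma_j}$. ∎

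### C.2 Lower bound

Let $r=c_1\rho$ and $s=\beta r$, where $c_1\le1/6$ is a universal constant chosen in Step 3. The perturbation is indexed by a last passage time, a familiar object in martingale theory (e.g., Nikeghbali & Yor, 2006).

*Step 1: the perturbation.* Attach an independent fair sign $\xi_u$ to every prefix $u$. On $\{\tau_{j-1}<\infty\}$, let $U_j=Y_{1:\sigma_j\wedge d}$, and let $\mathcal U_j$ be its set of possible values given $\mathcal F_{\tau_{j-1}}$. With $\xi$ held fixed, define
$$m_j=\frac{1+r\xi_{U_j}}{E_{\mathbb Q}[1+r\xi_{U_j}\mid\mathcal F_{\tau_{j-1}}]},\qquad h_j=(m_j-1)\,\frac{1\{\tau_j=\infty\}}{\mathbb Q(\tau_j=\infty\mid\mathcal F_{\sigma_j})}.$$
Set $h_j=0$ on $\{\tau_{j-1}=\infty\}$, and let $h_\xi=\sum_jh_j$.

At most one $h_j$ is nonzero on any text. Since $|m_j-1|\le3r$, (S2) gives $|h_\xi|\le6r\le\rho$. On $\{\tau_{j-1}<\infty\}$,
$$E_{\mathbb Q}[h_j\mid\mathcal F_{\sigma_j}]=m_j-1,\qquad E_{\mathbb Q}[h_j\mid\mathcal F_{\tau_{j-1}}]=0.$$
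Thus $\mathbb P_\xi=(1+h_\xi)\mathbb Q$ is a language, and
$$M_t=1+E_{\mathbb Q}[h_j\mid\mathcal F_t]\qquad\text{for }\tau_{j-1}\le t\le\tau_j\wedge d.$$
In particular, the next-token distributions of $\mathbb P_\xi$ in round $j$ depend only on the signs indexed by $\mathcal U_j$.

*Step 2: the effect of one sign.* Fix a text $y$, and let $\Lambda_\xi(y)=\mathsf T_\beta\mathbb P_\xi(y)/\mu(y)$. For $j\le N$, the prefix $U_j$ belongs to $\mathcal U_i$ only when $i=j$. Hence
$$\log\Lambda_\xi(y)=b+\sum_{j\le N}a_j\xi_{U_j},\tag{S4}$$
where $b$ and the $a_j$ do not depend on $\xi_{U_1},\dots,\xi_{U_N}$.

Switch $\xi_{U_j}$ from $-1$ to $+1$. Under $\mathsf T_\beta\mathbb P_\xi$, this multiplies the conditional probability of the $j$th waiting phase of $y$ by a factor $R_j'$, and that of the doubling phase by a factor $R_j$. So $e^{2a_j}=R_j'R_j$.

Given $\mathcal F_{\tau_{j-1}}$, the language $\mathbb P_\xi$ gives $u\in\mathcal U_j$ a probability proportional to $(1+r\xi_u)\mathbb Q(u)$. At each step of the waiting phase, the switch therefore raises the unnormalized weight of the emitted token and leaves the other weights unchanged.

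At the last step, $t=\sigma_j$, the tempered weight is multiplied by $\kappa=\{(1+r)/(1-r)\}^\beta\ge e^{2s}$. Before the switch, this token has the smallest possible multiplier, $1-r$. Its tempered probability is then at most $q_t(y_t)$, which is at most $1/2$ because $y_t\ne v_t^*$. Hence
$$R_j'\ge\frac{\kappa}{1+(\kappa-1)/2}\ge1+\tanh s\ge1+s/2.$$
Call round $j\le N$ *good* if $R_j\ge1-s/4$. A good round has $e^{2a_j}\ge1+s/8$, and so $a_j\ge s/18$.

*Step 3: rounds are good with constant probability.* Fix $\xi$, and condition on $\mathcal F_{\sigma_j}$ with $\sigma_j<\infty$. Let $\nu_0$ be the law of the doubling phase under $\mu$. Let $\nu_\pm$ be its law under $\mathsf T_\beta\mathbb P_\xi$ when $\xi_{U_j}$ is set to $\pm1$. Then $R_j=\nu_+/\nu_-$.

Use the chain rule, the first bound of Lem. S1, and (S3) with $6r$ in place of $\rho$. They give
$$H^2(\nu_0,\nu_\pm)\le\mathrm{KL}(\nu_0\|\nu_\pm)\le K^2s^2$$
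for a universal $K\ge1$ that does not depend on $c_1$.

Let $B$ be the event that the round is good, and put $x=\sqrt{\nu_0(B)}+Ks$. Then $\sqrt{\nu_\pm(B)}\le x$, and
$$4Ksx\ge\nu_+(B)-\nu_-(B)=\nu_-(B^c)-\nu_+(B^c)\ge\frac s4\,\nu_-(B^c)\ge\frac s4(1-x^2).$$
This forces $x\ge1/(17K)$. Take $c_1=1/(17K^2)$, so that $Ks\le1/(34K)$. Then $\nu_0(B)\ge c_0:=(34K)^{-2}$.

*Step 4: conclusion.* Let $G$ be the number of good rounds, and let $\phi(x)=\min(1,s\sqrt x)$. With $\xi$ fixed, whether round $j$ is good is determined by $\mathcal F_{\tau_j}$.

Divide the $N$ rounds into consecutive groups, closing a group after each good round. There are at most $G+1\{N\ge1\}$ nonempty groups. By Step 3, a group that begins with round $j$ has expected size at most $1/c_0$ given $\mathcal F_{\sigma_j}$. So F3 gives
$$E_\mu\phi(N)\le2c_0^{-1/2}\big\{E_\mu\phi(G)+\phi(1)\,\mu(N\ge1)\big\}\lesssim E_\mu\phi(G).$$
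The last step uses $\mu(G\ge1)\ge c_0\,\mu(N\ge1)$.

Finally, apply (S1) to (S4), conditionally on the text and the remaining signs. Since $\|a\|_2\ge s\sqrt G/18$,
$$E_\xi\,\mathrm{TV}(\mu,\mathsf T_\beta\mathbb P_\xi)=\tfrac12E_\mu E_\xi|\Lambda_\xi(Y)-1|\gtrsim E_\xi E_\mu\phi(G)\gtrsim E_\mu\phi(N).$$
Some $\xi$ attains this bound. ∎

## D Proof of the risk formula under average errors (Thm. 2)

Write $f(\lambda)=E_\mu\min(1,L^*/\lambda)$.

**Part (a).** Let $p_t'$ be the next-token distributions of $\mathbb Q'$, and apply Lem. S1 with $w_t=\beta\log(p_t'/p_t)$. By C4 and Pinsker's inequality, $|w_t|\le\delta^{-2}$ and $w_t^2\le\delta^{-4}\mathrm{KL}(p_t\|p_t')$. For any $\lambda>0$,
$$\min\Big\{1,\Big(\sum_tw_t^2\Big)^{1/2}\Big\}\le\min\Big\{1,\Big(L^*\sum_t\frac{w_t^2}{L_{t-1}}\Big)^{1/2}\Big\}\le\min\Big(1,\frac{L^*}\lambda\Big)+\lambda\sum_t\frac{w_t^2}{L_{t-1}}.$$
A change of measure and the chain rule give
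$$\sum_tE_\mu\big[\mathrm{KL}(p_t\|p_t')/L_{t-1}\big]=\mathrm{KL}(\mathbb Q\|\mathbb Q').$$
Take expectations and minimize over $\lambda$.

**Part (b), upper bound.** If $|h|\le1/2$ and $E_{\mathbb Q}h=0$, then $(1+h)\mathbb Q$ satisfies C4 with $\delta/3$. Also
$$\mathrm{KL}(\mathbb Q\|(1+h)\mathbb Q)=E_{\mathbb Q}[h-\log(1+h)]\le E_{\mathbb Q}h^2.$$
Combine Prop. 1, part (a) and $\Gamma_{\mathbb Q}(4r)\le4\Gamma_{\mathbb Q}(r)$.

**Part (b), lower bound.** Let $r=\epsilon^2\eta^2$. The function $f$ is continuous and nonincreasing, with $f(1)=1$. So some $\lambda\ge1$ solves $f(\lambda)=\lambda r$, and then $\Gamma_{\mathbb Q}(r)\le2f(\lambda)$.

For each integer $i\ge0$ with $\delta^{-i}\le\lambda$, set
$$t_i=\min\{0\le t<d:L_t\ge\delta^{-i}\},\qquad b_i=c_2\,\delta^{-i}/\lambda,\qquad c_2=1/1600.$$
The finite $t_i$ are distinct, because $L_t\le L_{t-1}/\delta$. Let $b_*$ be the largest $b_i$ with $t_i<\infty$. As $\delta\le1/2$,
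$$c_2\delta\min(1,L^*/\lambda)\le b_*\le c_2\min(1,L^*/\lambda),\qquad\sum_{i:\,t_i<\infty}b_i\le2b_*.$$

Given independent fair signs $\xi_i$, change the next-token distribution at each step $t=t_i+1$ to
$$p_t(v)\big[1+\xi_ib_i\{1(v=1)-p_t(1)\}\big].$$
The resulting language $(1+h_\xi)\mathbb Q$ has $|h_\xi|\le e^{2b_*}-1\le4b_*\le1/400$. Since $\mathbb Q(t_i<\infty)\le\delta^i\mu(t_i<\infty)$,
$$E_{\mathbb Q}h_\xi^2\le16\sum_ib_i^2\delta^i\mu(t_i<\infty)\le\frac{32c_2}\lambda E_\mu b_*\le32c_2^2\,r\le10^{-4}r.$$
So $h_\xi$ is admissible in the lower bound of Prop. 1.

Fix a text $y$, and let $i$ be the index with $b_i=b_*$. Switching $\xi_i$ changes only the distribution at step $t_i+1$. It shifts the tempered log odds of token $1$ by at least $2b_*$, and it preserves the relative probabilities of the other tokens.

All tempered probabilities are at least $(\delta/2)^{1/\delta}$. So the tempered log probability of $y$ changes by $\gtrsim b_*$, whichever token it contains at that step. By (S1),
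$$E_\xi\,\mathrm{TV}\big(\mu,\mathsf T_\beta[(1+h_\xi)\mathbb Q]\big)\gtrsim E_\mu b_*\gtrsim f(\lambda).\qquad∎$$

## E Proof of the dependence on length (Cor. 1)

We have $q_t(v)/p_t(v)=p_t(v)^{\beta-1}/\sum_{v'}p_t(v')^\beta$. By C4, $|\log(q_t/p_t)|\le(\beta-1)\log(1/\delta)$. By C5, this logarithm has range at least $(\beta-1)\log(1+\delta)$. Pinsker's inequality and C4 then give
$$(\beta-1)^2\lesssim\mathrm{KL}(q_t\|p_t)\le\chi^2(q_t\|p_t)\lesssim(\beta-1)^2.\tag{S5}$$
If $D$ exceeds a large enough constant, then $d\ge2$, and Azuma's inequality yields a $c_3>0$ with
$$\mu\big\{L_{\lfloor d/2\rfloor}\ge e^{c_3D}\big\}\ge1/2.\tag{S6}$$

**Part (i).** Let $\pi_j=\mu(\tau_j<\infty\mid\mathcal F_{\sigma_j})$. By (S2) and $H^2\le\mathrm{KL}$, the conditional KL divergence between the laws of the $j$th doubling phase under $\mu$ and $\mathbb Q$ is at least $(1-2^{-1/2})^2\pi_j$.

Every round except possibly the last has $\tau_j<\infty$. So the chain rule and (S5) give
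$$E_\mu[N-j+1\mid\mathcal F_{\sigma_j}]\lesssim1+D\qquad\text{on }\{N\ge j\}.$$
Hence $E_\mu N\lesssim1+D$. Since $N^2\le2\sum_{j\le N}(N-j+1)$, we also have $E_\mu N^2\lesssim(1+D)^2$.

Conversely, each token is non-greedy with conditional probability at least $\delta^{1/\delta}$. So $E_\mu N\gtrsim1$, and each of the at most $N+1$ waiting phases has conditional expected length $O(1)$. Each doubling phase increases $\log L_t$ by at most a constant. Therefore
$$D\lesssim E_\mu\log L_d\lesssim1+E_\mu N,$$
and so $E_\mu N\asymp1+D$.

Lem. S2, Jensen's inequality and the Paley–Zygmund inequality now give
$$\omega(\rho,\rho)\asymp\min\{1,\rho\sqrt{1+D}\}\tag{S7}$$
for $\rho\le\delta/2$. By monotonicity, this extends to $\rho\le1/2$. Apply Prop. 1.

**Part (ii).** The upper bound follows from Prop. 1 and (S7) with $\rho=\epsilon$.

For the lower bound, let $t=\lfloor d/2\rfloor$ and $B=\{L_t\ge\eta^{-2}\}$. Markov's inequality gives $\mathbb Q(B)\le\eta^2$. If $C$ is large enough, (S6) gives $\mu(B)\ge1/2$.

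Given any prefix in $B$, the continuation is a language of length at least $d/2$ that satisfies C4 and C5. Perturb each such continuation so as to attain (S7) with $\rho=\epsilon/200$, and set $h=0$ off $B$. Then $|h|\le\epsilon/200$ and $E_{\mathbb Q}h^2\le(\epsilon\eta/200)^2$, so $h$ is admissible in Prop. 1.

Since $E_{\mathbb Q}[h\mid\mathcal F_t]=0$, the first $t$ next-token distributions are unchanged. The distance between the tempered languages is therefore the $\mu$-average of the distances between their continuations. This is $\gtrsim\min\{1,\epsilon\sqrt D\}$.

**Part (iii).** If $\mu(L^*\ge\ell)\ge1/2$, then $\Gamma_{\mathbb Q}(r)\ge\frac12\min\{1,\sqrt{\ell r}\}$. Use $\ell=e^{c_3D}$ when (S6) applies, and $\ell=1$ otherwise.

In the other direction, $\Gamma_{\mathbb Q}(r)\le2(rE_\mu L^*)^{1/2}$. By Doob's inequality and (S5),
$$E_\mu L^*=E_{\mathbb Q}[L_dL^*]\le4E_{\mathbb Q}L_d^2\le4e^{CD}.$$
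Apply Thm. 2(b). ∎

## F Proof of the lower bound for general decoders (Thm. 3)

We build a family of languages in which C6 and C7 force the decoder to respond to order $d$ parameters, although the probability of each text depends on at most one of them. The resulting factor $\sqrt d$ is analogous to the one in fingerprinting lower bounds for privacy (Bun et al., 2014).

*Step 1: the family.* Let $m=\lfloor d/2\rfloor$, and label two of the tokens $\pm1$. Under $\mathbb P_0$, a text consists of independent tokens $V_1,B_1,\dots,V_m,B_m$, with $V_i\sim p^\circ$ and $B_i$ a fair sign. If $d$ is odd, append a fixed token. Define
$$W_i=\sum_{l\le i}\big\{1(V_l=v^\circ)-p^\circ(v^\circ)-\gamma/2\big\},\qquad I_i=1\Big\{W_i>\max_{0\le l<i}W_l\Big\}.$$
C7 implies $p^\circ(v^\circ)+\gamma\le1$, so the increments of $W$ lie in $[-1,1]$.

Let $J$ be the last index with $I_J=1$. For $\xi\in[-\gamma/4,\gamma/4]^m$, put
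$$\mathbb P_\xi=(1+\xi_JB_J)\,\mathbb P_0,$$
where $\xi_JB_J=0$ if there is no such index. Let $\mu_\xi=\mathsf S\mathbb P_\xi$, and in this appendix write $E_\xi$ for expectation under $\mu_\xi$.

Let $g_l$ be the probability that the walk $W$ under $\mathbb P_0$, extended indefinitely, stays at or below zero for $l$ steps. Reversing the increments shows that $g_l$ is also the probability that $W_l$ is a running minimum. The running minimum falls by at most one at such times, and not at all otherwise. So $\sum_{l=1}^{l'}g_l\ge-EW_{l'}=\gamma l'/2$ for every $l'$. As $g_l$ is nonincreasing, $g_l\ge\gamma/2$ for all $l$.

Under $\mathbb P_\xi$, the conditional probability that $B_i=b$ given the preceding tokens is
$$(1+I_i\,g_{m-i}\,\xi_ib)/2.\tag{S8}$$
Indeed, if $I_i=0$, the density does not involve $B_i$. If $I_i=1$, then $J=i$ with $\mathbb P_0$-probability $g_{m-i}$, and otherwise $B_J$ is a later fair sign.

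The density lies in $[1-\gamma/4,1+\gamma/4]$. So every conditional distribution of $V_i$ is within $\gamma$ of $p^\circ$.

*Step 2: the decoder responds to many coordinates.* By C7, $E_\xi W_m\ge\gamma m/2$. The running maximum of $W$ rises by at most one when $I_i=1$, and not otherwise. Hence
$$\sum_iE_\xi I_i\ge\gamma m/2\qquad\text{for every }\xi.\tag{S9}$$
By C6 and (S8),
$$\operatorname{sign}(\xi_i)\,E_\xi[I_iB_i]\ge(\gamma/2)\,|\xi_i|\,E_\xi I_i.$$
Let $\xi^{(i)}$ be $\xi$ with its $i$th coordinate negated, and put $\Sigma=E_\xi I_i+E_{\xi^{(i)}}I_i$. Apply the last display to both vectors and then use Cauchy–Schwarz:
$$(\gamma/2)|\xi_i|\,\Sigma\le\big|E_\xi[I_iB_i]-E_{\xi^{(i)}}[I_iB_i]\big|\le H(\mu_\xi,\mu_{\xi^{(i)}})\sqrt{2\Sigma}.$$
Thus $H^2(\mu_\xi,\mu_{\xi^{(i)}})\ge\gamma^2\xi_i^2\,E_\xi I_i/8$.

Let $x$ be uniform on $(\mathbb R/2\pi\mathbb Z)^m$. Put $\xi_i(x)=(\gamma/4)\cos x_i$, and let $F(x)=\sqrt{\mu_{\xi(x)}}$, viewed as a Euclidean vector. Since $\Pr\{|\cos x_i|<\gamma/4\}\le\gamma/4$, (S9) gives
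$$E\sum_i\cos^2(x_i)\,E_{\xi(x)}I_i\ge\gamma^3m/64.$$
With $e_i$ the $i$th basis vector, we conclude that
$$\sum_iE\|F(x+\pi e_i)-F(x)\|^2\ge2^{-13}\gamma^7m.\tag{S10}$$

*Step 3: one small move in all coordinates.* This step is a version of the metric cotype inequality for Hilbert space (Mendel & Naor, 2008). We include its short proof.

Let $z$ be uniform on $[-m^{-1/2},m^{-1/2}]^m$ and independent of $x$. For $j\in\mathbb Z^m$, let $\hat F(j)$ be the Fourier coefficient of $F$, and let $|j|_0$ count the nonzero entries of $j$. The function $\operatorname{sinc}u=\sin(u)/u$ satisfies $|\operatorname{sinc}u|\le1-1/(7m)$ for $|u|\ge m^{-1/2}$. Therefore
$$1-\prod_i\operatorname{sinc}(j_i/\sqrt m)\ge1-e^{-|j|_0/(7m)}\ge\frac{|j|_0}{8m}.$$
By Parseval's identity,
$$E\|F(x+z)-F(x)\|^2=2\sum_j\Big\{1-\prod_i\operatorname{sinc}(j_i/\sqrt m)\Big\}\|\hat F(j)\|^2\ge\frac1{4m}\sum_j|j|_0\|\hat F(j)\|^2.$$
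The left side of (S10) is at most $4\sum_j|j|_0\|\hat F(j)\|^2$. Hence $E\|F(x+z)-F(x)\|^2\ge2^{-17}\gamma^7$. So there are $\xi$ and $\xi'$ with
$$\|\xi-\xi'\|_\infty\le m^{-1/2},\qquad\mathrm{TV}(\mu_\xi,\mu_{\xi'})\ge2^{-18}\gamma^7.$$

*Step 4: conclusion.* Divide the segment from $\xi$ to $\xi'$ into $\lceil200/(\epsilon\eta\sqrt m)\rceil$ equal pieces. By the triangle inequality, the decoded languages at the two ends of some piece are at distance $\gtrsim\gamma^7\min\{1,\epsilon\eta\sqrt d\}$.

The parameters at these ends differ by at most $\epsilon\eta/200$ in each coordinate. The ratio of the two languages is therefore within $\epsilon\eta/100$ of one. Take $\mathbb Q$ to be one of them and apply Prop. 1. ∎
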